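\documentclass[reprint,aps]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Asymptotically unbiased `accept-all' randomisation of directed binary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An edge-swap process that accepts every move visits each graph in proportion to its mobility $n$, the number of moves available. Roberts and Coolen corrected this bias for directed graphs, and showed that the correction can be neglected for narrow degree distributions. We prove that, when self-interactions are permitted, no condition on the degrees is needed. For every in- and out-degree sequence, the accept-all measure is within total variation distance $C\bra n\ket^{-1/4}$ of the uniform one, where $\bra n\ket$ is the mean mobility and $C$ is an absolute constant. This rate is optimal. When self-interactions are forbidden, we prove that the bias vanishes for graphs with $N$ nodes and $M$ links as soon as $\bra n\ket\gg\min\{N^2,M^{3/2}\}$. The earlier criterion applied only when $n\sim M^2/2$.
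\end{abstract}
\maketitle

\section{Introduction}

\noindent
A feature of an observed network is usually judged by comparing the network with random graphs that have the same degrees. Such null models are used to detect motifs in gene regulation, to test for competition between species, and to analyse social ties; see \cite{Fosdick} for a review. The simplest way to produce them is to swap the endpoints of pairs of links repeatedly, executing at each step a randomly chosen legal move.

This `accept-all' process does not sample uniformly. It gives each graph a weight proportional to its mobility, the number of moves that can act on it. Remedies based on holding steps, reweighting or acceptance probabilities were developed in \cite{Rao,MiklosPodani,Artzy,Coolen09}, and the mobility of individual graphs is studied in \cite{Pastine}. For directed graphs, Roberts and Coolen \cite{RC} calculated the mobility and used it to build an exactly unbiased process. They also gave a condition on the degrees under which the correction is immaterial. It excludes dense graphs and many graphs with large hubs. Beyond that condition their simulations gave mixed evidence: no significant bias for gene regulation networks, but a large discrepancy for two synthetic families.

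Recent progress has concerned the speed of equilibration. Fu, Qin and Wang \cite{FQW} proved the conjecture of \cite{KTV} that the unbiased swap process on binary matrices mixes rapidly for all margins, and \cite{OpenAI} treats all undirected degree sequences. These results do not say how far the accept-all equilibrium is from the uniform one. The nearest result of that kind which we know is due to Janson \cite{Janson}. It concerns a different algorithm, stub joining followed by repair, for degrees with a bounded second moment.

In this paper we bound the accept-all bias by showing that the mobility is concentrated around its mean. With self-interactions permitted, we obtain the optimal bound for all degree sequences. We then treat graphs without self-interactions by a second method, which goes well beyond the condition of \cite{RC} but does not reach every degree sequence. Finally we construct ensembles that attain the optimal rate, and explain the discrepancy seen in the synthetic examples of \cite{RC}.

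\section{The accept-all process and its bias}

\subsection{Ensembles, moves and results}

\noindent
We write $c_{ai}=1$ if there is a link from node $i$ to node $a$, $c_{ai}=0$ otherwise, and $\bar c_{ai}=1-c_{ai}$. The row sums $r_a=k_a^{\rm in}$ and the column sums $s_i=k_i^{\rm out}$ of the $N\times N$ matrix $\bc$ are prescribed, and $M=\sum_a r_a$. Let $\Omega_1$ be the set of all such matrices, and $\Omega_0$ the subset with zero diagonal. We assume that the ensemble under discussion contains at least two graphs.

A {\em site} is a choice of two rows and two columns. It is {\em active} if its four entries form a checkerboard, and a {\em square swap} then flips these entries. On $\Omega_1$ the moves are the square swaps. On $\Omega_0$ they are the square swaps that avoid the diagonal, together with the {\em triangle swaps}, which reverse a directed 3-cycle that has no double link. In both cases the moves connect the ensemble \cite{Ryser,Rao}, so the number $n(\bc)$ of available moves is at least one.

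Brackets $\bra\cdot\ket$ and variances always refer to the uniform measure on the ensemble $\Omega$, and we put $\nu=\bra n\ket^{1/2}\geq1$. The accept-all process has the unique invariant measure $p(\bc)=n(\bc)/(\bra n\ket|\Omega|)$. We measure its bias by the largest error in the probability of any event, such as the rejection of a null hypothesis:
\begin{equation}
\beta=\max_{A\subseteq\Omega}\Big|p(A)-\frac{|A|}{|\Omega|}\Big|
=\frac{\big\bra|n-\bra n\ket|\big\ket}{2\bra n\ket}.
\label{eq:beta}
\end{equation}
The notation $x\lesssim y$ means $x\leq Cy$ for an absolute constant $C$, independent of $N$ and of the degrees.

\medskip\noindent
{\bf Theorem 1.} {\em On $\Omega_1$, for every degree sequence,
\begin{equation}
\beta\lesssim\bra n\ket^{-1/4}\lesssim N_\star^{-1/4},
\label{eq:main1}
\end{equation}
where $N_\star$ is the number of nodes whose links are not the same throughout the ensemble. Neither exponent can be improved.}

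\medskip\noindent
{\bf Theorem 2.} {\em On $\Omega_0$, for every degree sequence,
\begin{equation}
\beta\lesssim\min\Big\{\Big(\frac{N_{\rm in}N_{\rm out}}{\bra n\ket}\Big)^{1/4},\
\Big(\frac{M^{3/2}}{\bra n\ket}\Big)^{1/2}\Big\},
\label{eq:main2}
\end{equation}
where $N_{\rm in}$ and $N_{\rm out}$ count the nodes of nonzero in-degree and of nonzero out-degree.}
\medskip

Theorem 1 includes all bipartite networks, that is, all rectangular binary matrices with given margins. In its proof we often use two symmetries which preserve the mobility on $\Omega_1$. One is transposition. The other is complementation, $\bc\to\bar{\bc}$.

\subsection{A spectral result for pairs of rows}

\noindent
Until section \ref{sec:loopless} we work on $\Omega_1$. Two fillings of a given submatrix that have the same row and column sums are then equally probable, since either can be substituted for the other. In particular, suppose all rows except $a$ and $b$ are given. The columns in which these two rows differ are then divided uniformly at random between them, in prescribed numbers.

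Let $E_{ab}$ denote the average over this division. It is the `Curveball' step of \cite{Strona}. Define the orthogonal projections $R_{ab}=1-E_{ab}$ and their sum $H=\sum_{a<b}R_{ab}$. We use the following result of Fu, Qin and Wang (Lemma 4.1 and Theorem 5.1 of \cite{FQW}).

\medskip\noindent
{\em For binary matrices of any shape and with any feasible margins, the kernel of $H$ consists of the constants, and all other eigenvalues of $H$ are at least $1$.}
\medskip

As noted in the proof of that lemma, projections belonging to disjoint pairs of rows commute. Their products are therefore positive semidefinite.

\subsection{Calculation of a variance bound for pattern counts}

\noindent
The Poincar\'e inequality for $H$ is too weak to apply to the mobility directly. We use instead the standard device of solving a Poisson equation, and expand $H^2$ as in \cite{Caputo,FQW}.

Let $f$ be a sum of terms, each attached to at most two rows and depending only on those rows. Write $f_a$ for the sum of the terms involving row $a$, and $f_{ab}$ for the sum of those involving both $a$ and $b$. Then $R_{ab}f=R_{ab}(f_a+f_b-f_{ab})$. Choose $g$ with $Hg=f-\bra f\ket$, and put $H_a=\sum_{b\neq a}R_{ab}$. We find
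\begin{equation}
\Var f=\bra fHg\ket=\sum_a\bra f_aH_ag\ket-\sum_{a<b}\bra f_{ab}R_{ab}g\ket.
\label{eq:dual}
\end{equation}
The spectral result gives
\[
\sum_{a<b}\bra(R_{ab}g)^2\ket=\bra gHg\ket\leq\bra(Hg)^2\ket=\Var f.
\]
Also $\sum_aH_a^2$ equals $H^2+H$ minus the products over disjoint pairs, so $\sum_a\bra(H_ag)^2\ket\leq2\Var f$. Since $H_ag$ and $R_{ab}g$ have mean zero, the Cauchy--Schwarz inequality turns (\ref{eq:dual}) into
\begin{equation}
\Var f\leq3\sum_a\Var f_a+3\sum_{a<b}\Var f_{ab}.
\label{eq:rowvar}
\end{equation}

Now let each term of $f$ be the indicator of a pattern on a submatrix with at most two rows and two columns. Let $f_{[ai]}$ be the sum of the terms whose submatrix contains the cell $(a,i)$. Apply the column version of (\ref{eq:rowvar}) to each $f_a$ and $f_{ab}$, and bound variances by second moments. This produces four sums, in which one or two rows and one or two columns are specified. The terms are nonnegative, so these sums are at most $1$, $\frac12$, $\frac12$ and $\frac14$ times $\sum_{ai}\bra f_{[ai]}^2\ket$. Hence
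\begin{equation}
\Var f\leq21\sum_{ai}\bra f_{[ai]}^2\ket.
\label{eq:overlap}
\end{equation}
Up to a constant, the variance of a pattern count is thus at most the expected number of pairs of occurrences that share a cell, identical pairs included. This bound is familiar for independent links. Here it holds for arbitrary prescribed degrees.

\section{Fluctuations of the graph mobility}

\subsection{Bounds on the differences between rows}
\label{sec:rows}

\noindent
Number the rows so that $r_1\geq r_2\geq\ldots$, and define
\begin{align*}
P_{ab}&=\sum_ic_{ai}\bar c_{bi},\\
Q_{ab}&=\min(P_{ab},P_{ba})=\min(r_a,r_b)-\sum_ic_{ai}c_{bi}.
\end{align*}
Then $P_{ab}-P_{ba}=r_a-r_b$ and $n=\sum_{a<b}P_{ab}P_{ba}$. Rows $a<b$ have an {\em inversion} in column $i$ if $\bar c_{ai}c_{bi}=1$. They have exactly $Q_{ab}$ inversions. The total number of inversions,
\begin{equation}
S=\sum_{a<b}Q_{ab}=\sum_{a<b}\min(r_a,r_b)-\sum_i\binom{s_i}{2},
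\label{eq:S}
\end{equation}
is the same for all graphs. Clearly $S\leq n(\bc)$, and so $S\leq\nu^2$.

Fix a row $b$ and write $q_d=\bra Q_{bd}\ket$. For distinct $d,e>b$ we have $E_{be}(c_{bi}-c_{ei})\geq0$, because $r_b\geq r_e$. Therefore
\begin{equation}
\bra P_{de}\ket-q_d=\sum_i\bra c_{di}(c_{bi}-c_{ei})\ket\geq0,
\label{eq:mono}
\end{equation}
and likewise $\bra P_{ed}\ket\geq q_e$. As $P_{de}$ and $P_{ed}$ differ by a constant, it follows that $\bra P_{de}P_{ed}\ket\geq q_dq_e$. We also have $\bra P_{bd}P_{db}\ket\geq q_d^2$. Summation gives $(\sum_{d>b}q_d)^2\leq2\bra n\ket$. Complementation gives the same bound for the rows $d<b$, so
\begin{equation}
\sum_{d}\bra Q_{bd}\ket\leq3\bra n\ket^{1/2}.
\label{eq:key}
\end{equation}

We need a weighted form of this bound. For a set $J$ of columns, let a superscript $J$ indicate that these columns have been deleted, and put $U_b^J=\sum_dQ_{bd}^J$. Given the content $\bc_J$ of the deleted columns, the remaining matrix is uniform subject to its own margins. So (\ref{eq:key}) yields $\bra U_b^J|\bc_J\ket\leq3\bra n|\bc_J\ket^{1/2}$.

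Call a family of weights $G_{bJ}\geq0$ {\em admissible} if each $G_{bJ}$ depends only on $\bc_J$, and $G=\sum_{bJ}G_{bJ}\leq2n$. For such weights the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_{bJ}\bra G_{bJ}U_b^J\ket\leq3\bra G\ket^{1/2}\bra Gn\ket^{1/2}
\leq6\nu\bra n^2\ket^{1/2}.
\label{eq:weighted0}
\end{equation}

\subsection{Bounds on the number of overlapping moves}
\label{sec:blocks}

\noindent
A {\em block} is a choice of three rows and three columns. It is {\em mixed} if none of the rows or columns of its $3\times3$ submatrix is constant. Two active sites that share exactly one cell span a mixed block.

A block with rows $a<b<d$ is {\em standard} if its columns can be labelled so that it reads
\begin{equation}
\begin{array}{c|ccc}
&i&j&\ell\\ \hline
a&1&0&*\\ b&*&1&0\\ d&0&*&1
\end{array}
\label{eq:standard}
\end{equation}
In a mixed block all row and column sums are $1$ or $2$, and equally many rows and columns have sum $2$. We can label the columns so that the stars match these rows to these columns. Every mixed filling therefore has the same margins as a standard one, and for each block $B$
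\begin{equation}
{\rm Prob}(B\mbox{ mixed})\leq2^9\,{\rm Prob}(B\mbox{ standard}).
\label{eq:mixed}
\end{equation}

If $c_{bi}=0$ in (\ref{eq:standard}), the site $(a,b;i,j)$ is active and rows $b,d$ have an inversion in column $\ell$. If $c_{bi}=1$, the site $(b,d;i,\ell)$ is active and rows $a,b$ have an inversion in column $j$. A standard block is thus specified by
\begin{enumerate}
\item an active site, with column set $J$, and one of its rows $b$;
\item an inversion between $b$ and a third row $e$, in a column outside $J$.
\end{enumerate}
Row $b$ has exactly one 1 in $J$, so deleting $J$ changes $r_b-r_e$ by at most one. If $r_b\neq r_e$, the order of these two sums cannot be reversed. For given $e$, the number of choices in step 2 is consequently at most
\begin{equation}
Q_{be}^J+\delta_{r_b,r_e}.
\label{eq:fresh}
\end{equation}
The numbers $G_{bJ}$ of choices in step 1 are admissible weights.

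A crude count is already useful. There are $S$ inversions in all, so there are at most $2nS$ standard blocks. Next, given an active site and one of its rows $b$, a second active site on the same columns and on rows $b,e$ requires $Q_{be}\geq1$. This leaves at most $S$ choices for $e$. Pairs of sites on the same rows are handled by transposition. Thus (\ref{eq:overlap}) and (\ref{eq:mixed}) give $\Var n\lesssim\nu^4$. Together with (\ref{eq:weighted0}) we obtain, for all admissible weights,
\begin{equation}
\bra n^2\ket\lesssim\nu^4,\qquad
\sum_{bJ}\bra G_{bJ}U_b^J\ket\lesssim\nu^3.
\label{eq:weighted}
\end{equation}
The first term of (\ref{eq:fresh}) now contributes $\lesssim\nu^3$, which is the order required for Theorem 1. The second can contribute more, but only if many more than $\nu$ nodes share a degree.

\subsection{Identification of nodes with nearly frozen links}
\label{sec:classes}

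\noindent
A row {\em class} is the set of all rows with a given sum. We call it {\em large} if it has more than $4\nu$ members, and {\em small} otherwise. Column classes are defined in the same way. For any binary row vector $F$, with sum $|F|$, the quantity
\begin{equation}
\phi(F)=\sum_a\Big[\min(r_a,|F|)-\sum_ic_{ai}F_i\Big]
\label{eq:phi}
\end{equation}
is the same for all graphs, and each of its terms is nonnegative.

Consider a large row class of size $K$, and choose a graph with $n\leq\nu^2$. Two unequal rows of the class contain an active site. Some row of the class therefore differs from at most $2\nu^2/K<\nu/2$ of the others. We call its content $F$ the {\em ground pattern} of the class. In the chosen graph more than $3\nu$ rows $b$ equal $F$. Each has $\sum_aQ_{ab}=\phi(F)$, and pairs of such rows contribute nothing. Hence $3\nu\phi(F)\leq S$, which gives $\phi(F)\leq\nu/3$.

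In an arbitrary graph, a row $b$ of this class contributes
\[
x_b=\sum_ic_{bi}(1-F_i)=\sum_i\bar c_{bi}F_i
\]
to (\ref{eq:phi}). We call the row {\em excited} if $x_b>0$, that is, if it differs from $F$. Three facts follow.
\begin{enumerate}
\item[(i)] In every graph, at most $\nu/3$ rows of a large class are excited, and more than $3\nu$ are not.
\item[(ii)] The pattern $F$ is constant on each column class. Otherwise, exchanging two columns of equal sum would excite all the unexcited rows, contradicting (i).
\item[(iii)] An excited row forms $x_b^2$ active sites with each unexcited row of its class. Summing over the rows of all large classes, we get $\sum_bx_b^2\leq n/3\nu$.
\end{enumerate}
The same facts hold for large column classes, with patterns $F'$ and numbers $y_j$ in place of $F$ and $x_b$. If both row $b$ and column $j$ lie in large classes, their patterns agree at $(b,j)$. Indeed, for unexcited members $b',j'$ of these classes, (ii) gives $F_j=c_{b'j'}=F'_b$.

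\subsection{The bias for an arbitrary degree sequence}

\noindent
We assign types to the sites, independently of the graph:
\begin{itemize}
\item[R:] the two rows lie in one large class.
\item[C:] the two columns lie in one large class.
\item[Z:] one row $b$ lies in a large class whose pattern differs on the two columns, and one column $j$ lies in a large class whose pattern differs on the two rows.
\item[O:] none of the above.
\end{itemize}
Sites that are both R and C are said to have type RC. By (ii), a Z site is neither R nor C. Counting active sites by type, we have
\begin{equation}
n=n_{\rm R}+n_{\rm C}-n_{\rm RC}+n_{\rm O}+n_{\rm Z}.
\label{eq:split}
\end{equation}

{\em Type Z.} Let $(a,b;i,j)$ be such a site, with $b,j$ as in the definition. Its two checkerboards are equally probable. In one of them, $c_{bj}$ disagrees with the common value of the two patterns. In that checkerboard $c_{bi}\neq F_i$ and $c_{aj}\neq F'_a$ as well. Given the disagreeing cell $(b,j)$, there are at most $x_b$ choices for $i$ and $y_j$ choices for $a$. Row $b$ has at most $2x_b$ disagreeing cells, and column $j$ at most $2y_j$. Using $2x_by_j\leq x_b^2+y_j^2$, and then (iii) and (\ref{eq:weighted}), we find
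\begin{align}
\bra n_{\rm Z}\ket&\leq2\Big\bra\sum_bx_b^3+\sum_jy_j^3\Big\ket\nonumber\\
&\leq4\bra(n/3\nu)^{3/2}\ket\lesssim\nu^{3/2}.
\label{eq:Z}
\end{align}

{\em Types O and RC.} Call a block {\em row-tame} if, whenever two of its rows lie in one large class, the pattern of that class is constant on the three columns of the block. Define {\em column-tame} by transposition, and call a block {\em tame} if it is either.

In a standard row-tame block, any two rows from one large class are both excited. When we count such blocks by (\ref{eq:fresh}), a row $e$ with $r_e=r_b$ must therefore belong to a small class or be excited. By (i) there are at most $4\nu$ such rows. From (\ref{eq:mixed}), (\ref{eq:weighted}) and transposition we obtain
\begin{equation}
\sum_{B\ {\rm tame}}{\rm Prob}(B\mbox{ mixed})\lesssim\nu^3.
\label{eq:tame}
\end{equation}

A block that is not tame has two rows in one large class and two columns in one large class, and neither pattern is constant on the block. By (ii), its rows meet exactly two classes, and so do its columns. Each of its sites is then of type R or C, or meets all four classes and is of type Z. Hence every block containing an O site is tame. By (ii), so is every block lying within one row class and one column class.

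We can now count the overlapping pairs of active sites in which both sites have type O, or both have type RC.
\begin{itemize}
\item There are at most $n$ identical pairs.
\item A pair sharing exactly one cell spans a tame mixed block.
\item Suppose the sites have the same columns, and their three rows lie in one class. For type O this class is small. For type RC all three rows are excited, by (ii). There are thus $\lesssim\nu n$ such pairs.
\item Suppose the sites have the same columns, and two of their three rows satisfy $r_a>r_b$. The type must be O. Both rows have a single 1 in these two columns, so some other column $\ell$ has $c_{a\ell}\bar c_{b\ell}=1$. Adding it gives a tame mixed block.
\end{itemize}
Sites on the same rows are treated by transposition. A block contains a bounded number of pairs, so (\ref{eq:overlap}) and (\ref{eq:tame}) give
\begin{equation}
\Var n_{\rm O}\lesssim\nu^3,\qquad\Var n_{\rm RC}\lesssim\nu^3.
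\label{eq:O}
\end{equation}

{\em Types R and C.} Here the overlaps can be too numerous for (\ref{eq:overlap}) to be used directly. We first subtract the conserved quantity (\ref{eq:S}). Write $a\sim b$ if $a$ and $b$ lie in one large class. Such rows contain $Q_{ab}^2$ active sites, so
\begin{equation}
n_{\rm R}=S+\!\!\sum_{a<b,\,a\sim b}\!\!Q_{ab}(Q_{ab}-1)
-\!\!\sum_{a<b,\,a\not\sim b}\!\!Q_{ab}.
\label{eq:R}
\end{equation}
In appendix \ref{app:R} we show that each of the two sums has variance $\lesssim\nu^3$. The same bound therefore holds for $n_{\rm R}$ and, by transposition, for $n_{\rm C}$.

The first four terms in (\ref{eq:split}) have standard deviation $\lesssim\nu^{3/2}$. The last is nonnegative, with mean $\lesssim\nu^{3/2}$. Thus $\bra|n-\bra n\ket|\ket\lesssim\nu^{3/2}$, and (\ref{eq:beta}) gives
\[
\beta\lesssim\nu^{-1/2}=\bra n\ket^{-1/4}.
\]

Finally, suppose that in some graph a row with content $F$ belongs to no active site. Then $\phi(F)=0$, so by (\ref{eq:phi}) this row equals $F$ in every graph. The same holds for columns. Since a site involves at most four nodes, every graph has $n\geq N_\star/4$. This proves (\ref{eq:main1}). Optimality is shown in section \ref{sec:examples}.

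\section{Networks without self-interactions}
\label{sec:loopless}

\subsection{A variance bound from alternating cycles}

\noindent
The spectral result of \cite{FQW} does not cover $\Omega_0$. We replace it by a comparison of two independent uniform graphs $\bc,\bc'\in\Omega_0$. Splitting their difference into alternating cycles is a standard step \cite{KTV}. We do this by cycle popping \cite{CartierFoata,Wilson}, so that no cycle visits a row or column twice.

Condition on $\bc+\bc'$. The cells where $\bc\neq\bc'$ are the edges of a bipartite graph $\Gamma$ on the rows and columns. Direct an edge from its row to its column if $c_{ai}=1$, and oppositely otherwise. The result is uniform among the orientations of $\Gamma$ in which each vertex has equal in- and out-degree. At each vertex, place the outgoing edges in a stack, in random order. The number of possible orders is the same for all these orientations.

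Following the top edges always leads to a directed cycle without repeated vertices. Remove it, and continue until no edges remain. This gives a sequence of directed cycles that partitions $\Gamma$. Conversely, any such sequence determines an orientation and a set of stacks.

Two sequences give the same stacks exactly when they differ by exchanges of consecutive vertex-disjoint cycles. To see this, take the first cycle of one sequence. The earliest cycle in the other sequence that meets it must follow the same top edges, and so equals it. It can be moved to the front, and we continue by induction.

Whether two cycles are vertex-disjoint does not depend on their directions. So, given the undirected cycles $\gamma$ and their order up to such exchanges, the directions are independent fair signs $\sigma_\gamma$. Reversing one sign flips the entries along $\gamma$ and gives a graph $\bc^\gamma\in\Omega_0$. Reversing all signs gives $\bc'$.

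For any function $h$ of independent fair signs, the mean of $[h(\sigma)-h(-\sigma)]^2$ is at most the sum of the mean squared changes under single reversals. Indeed, the squared Fourier coefficient of a product of $m$ signs has weight at most $4$ in the first quantity and weight $4m$ in the second, and the constant term appears in neither. Since $\bc$ and $\bc^\gamma$ play symmetric roles, we obtain the Efron--Stein type inequality
\begin{equation}
\Var n\leq\Big\bra\sum_\gamma\Delta_\gamma^2\Big\ket,\qquad
\Delta_\gamma=[n(\bc)-n(\bc^\gamma)]_+,
\label{eq:cycles}
\end{equation}
where $[x]_+=\max(x,0)$ and the average includes $\bc'$ and the stacks.

Let $D_{ai}$ count the moves available in $\bc$ that alter the cell $(a,i)$, and put $W=\sum_{ai}\bra D_{ai}^2\ket$. A move that avoids $\gamma$ remains available in $\bc^\gamma$. Hence
\begin{equation}
\Delta_\gamma\leq\sum_{(a,i)\in\gamma}D_{ai},\qquad\sum_\gamma\Delta_\gamma\leq6n.
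\label{eq:Delta}
\end{equation}

\subsection{Bounds on the number of overlapping moves}

\noindent
We discard isolated nodes, so that $N\leq N_{\rm in}+N_{\rm out}\leq2M$. We keep the definitions of $P$, $Q$ and $U$, treating diagonal zeros like any others.

We first repeat section \ref{sec:rows} for uniform matrices with given margins and at most one prescribed entry in each row. This family is closed under complementation and under conditioning on columns. Suppose all rows except $b$ and $e$ are given, with $r_b\geq r_e$. At most two columns contain a prescribed entry of these rows. The other columns in which they differ are divided uniformly, and $e$ receives at most two more of them than $b$. So (\ref{eq:mono}) is replaced by $\bra P_{de}\ket\geq q_d-4$.

Rows $d,e$ admit at least $[P_{de}-2]_+[P_{ed}-2]_+$ square swaps. The two factors are increasing functions of the same variable, so they are positively correlated. The mean of their product is thus at least $[q_d-6]_+[q_e-6]_+$. Similarly, rows $b,d$ admit on average at least $[q_d-6]_+^2$ square swaps. It follows that (\ref{eq:key}) holds with $6N$ added to its right-hand side, and (\ref{eq:weighted0}) with $12N\nu^2$ added.

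Now $W$ is at most six times the expected number of ordered pairs of available moves that share a cell. Given the first move, there are $\lesssim N$ choices for the second if it is a triangle swap, or if both are square swaps sharing at least two cells. Pairs whose first move is a triangle swap are counted by symmetry.

The remaining pairs have the form $(a,b;i,j)$, $(a,d;i,\ell)$. Their block meets the diagonal only if $\ell=b$ or $d=j$, which again leaves $\lesssim N$ choices. For blocks that avoid the diagonal, (\ref{eq:mixed}) and (\ref{eq:fresh}) apply unchanged, with $G_{bJ}$ counting only the available square swaps. We conclude that
\begin{equation}
W\lesssim\nu\bra n^2\ket^{1/2}+N\nu^2.
\label{eq:W}
\end{equation}

\subsection{Identification of ensembles with negligible bias}

\noindent
A cycle has at most $2L$ cells, where $L=\min(N_{\rm in},N_{\rm out})$. Thus (\ref{eq:cycles}) and (\ref{eq:Delta}) give $\Var n\leq2LW$. Put $\eta=(N_{\rm in}N_{\rm out})^{1/2}/\nu$. For the first bound in (\ref{eq:main2}) we may assume $\eta\leq1$. Since $L\leq\eta\nu$ and $LN\leq2\eta^2\nu^2$, we get from (\ref{eq:W})
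\[
\bra n^2\ket-\nu^4\lesssim\eta\nu^2\bra n^2\ket^{1/2}+\eta^2\nu^4.
\]
This implies first $\bra n^2\ket\lesssim\nu^4$ and then $\Var n\lesssim\eta\nu^4$. Hence $\beta\lesssim\eta^{1/2}$, as claimed.

For the second bound, note that $n\lesssim M^2$, so (\ref{eq:W}) gives $W\lesssim M\nu^2$. We use the mobility formula of \cite{RC},
\begin{align}
n={}&\tfrac12\Tr(\bc\bc^\dag\bc\bc^\dag)-\sum_{ai}r_ac_{ai}s_i
+\tfrac12M^2-\sum_ar_as_a\nonumber\\
&+\Tr(\bc\bc^\dag\bc)+\tfrac12\Tr(\bc^2)+n_\triangle,
\label{eq:RCformula}
\end{align}
in which $\bc^\dag$ is the transpose and $n_\triangle\leq\frac13\Tr(\bc^3)$ counts the triangle swaps. The Frobenius norm of $\bc$ is $M^{1/2}$, so each term in the second line lies between $0$ and $M^{3/2}$.

Define $w_{ai}=\min(r_as_i,M)\leq\frac12M^{1/2}(r_a+s_i)$. A cycle has at most two cells in any row or column, so $\sum_{(a,i)\in\gamma}w_{ai}\leq2M^{3/2}$. Call a cell {\em heavy} if $r_as_i>M$. Heavy cells have $w_{ai}=M$, so a cycle contains at most $2M^{1/2}$ of them.

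We have $(\bc\bc^\dag\bc)_{ai}\leq w_{ai}$. Flipping $\gamma$ therefore lowers the first term of (\ref{eq:RCformula}) by at most $2\sum_{(a,i)\in\gamma}w_{ai}$. It lowers the second term by at most the sum of $r_as_i$ over the cells of $\gamma$ with $c_{ai}=0$. For such a cell there are $r_as_i$ pairs $(b,j)$ with $c_{aj}c_{bi}=1$. Each defines an available square swap unless $c_{bj}=1$ or $b=j$, so $r_as_i\leq D_{ai}+2w_{ai}$. We use this for heavy cells, and $r_as_i=w_{ai}$ for the others, to find
\[
\Delta_\gamma\lesssim M^{3/2}+\sum_{(a,i)\in\gamma\ {\rm heavy}}D_{ai}.
\]
Distinguishing which of these two terms is the larger gives
\[
\Delta_\gamma^2\lesssim M^{3/2}\Delta_\gamma+M^{1/2}\sum_{(a,i)\in\gamma}D_{ai}^2.
\]
By (\ref{eq:cycles}) and (\ref{eq:Delta}), $\Var n\lesssim M^{3/2}\nu^2+M^{1/2}W\lesssim M^{3/2}\nu^2$. This completes the proof of Theorem 2.

In our notation, the criterion of \cite{RC} reads
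\begin{equation}
M+2r_{\max}\sum_is_i^2+2s_{\max}\sum_ar_a^2\ll M^2.
\label{eq:old}
\end{equation}
By (\ref{eq:RCformula}) it forces $n\sim M^2/2$, so that almost every pair of links can be swapped in every graph. Theorem 2 requires only that the mean fraction of such pairs be much larger than $M^{-1/2}$.

For dense graphs the bound can be read off from the degrees. On $\Omega_0$ we have $n\geq\sum_{a<b}[Q_{ab}-1]_+^2$, which is at least $S^2/2N^2$ when $S\geq N^2$. Hence $\beta\lesssim N/\sqrt S$, with $S$ given by (\ref{eq:S}). For example, if all degrees equal $k$ then $S=Nk(N-k)/2$. With $k/N$ fixed in $(0,1)$ we obtain $\beta=O(N^{-1/2})$, although (\ref{eq:old}) fails.

\section{The bias in simple graph examples}
\label{sec:examples}

\noindent
The first two examples prove the optimality stated in Theorem 1. In both, the nonzero rows and columns belong to different nodes. Thus $\Omega_0=\Omega_1$, with the same moves, and the lower bounds hold for both ensembles.

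\begin{enumerate}
\item {\em Three hubs:}\\[1mm]
Take three rows with sums $5h,h,h$, together with $5h$ columns of sum 1 and $h$ columns of sum 2. Let $u_a$ count the columns of the first kind with their 1 in row $a$. Let $v_a$ count those of the second kind with their 0 in row $a$. Then $u_1=v_1+4h$, $u_2=v_2$, $u_3=v_3$ and $P_{ab}=u_a+v_b$, which gives
\[
n=5h^2+4hv_1+v_1^2+v_2^2+v_3^2\in[5h^2,10h^2].
\]
The probability of $(v_1,v_2,v_3)$ is proportional to $1/\prod_au_a!\,v_a!$. By the symmetry of rows 2 and 3, we have $m=h-v_3\geq h/2$ with probability at least $\frac12$. Given such an $m$, the variable $v_1$ is hypergeometric, with weights $\binom{m}{v_1}\binom{m+4h}{m-v_1}$. By Stirling's formula each of its values has probability $\lesssim h^{-1/2}$.

Raising $v_1$ by one at fixed $m$ raises $n$ by at least $2h$. So at most $\epsilon h^{1/2}+1$ values of $v_1$ give $|n-\bra n\ket|\leq\epsilon h^{3/2}$. Taking $\epsilon$ small and fixed, we find for large $h$ that $\bra|n-\bra n\ket|\ket\gtrsim h^{3/2}$. Thus $\beta\gtrsim\bra n\ket^{-1/4}$.

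\item {\em Three hubs with nested squares:}\\[1mm]
Replace a rectangular matrix $A$ by
\[
\begin{pmatrix}\mathbf 1&I\\ A&\mathbf 0\end{pmatrix},
\]
where $I$ is the $2\times2$ identity and $\mathbf 1,\mathbf 0$ are constant blocks. The new margins force both constant blocks, and allow either checkerboard in place of $I$. The distribution of $n$ is therefore shifted by exactly one. Apply this step $h^2$ times to the previous example. Then $N_\star$ and $\bra n\ket$ are both of order $h^2$, and $\beta\gtrsim h^{-1/2}\gtrsim N_\star^{-1/4}$.

\item {\em Split flow and nearly hardcore networks:}\\[1mm]
Each of these two ensembles from \cite{RC} has one graph of mobility $K(K-1)$ and $K(K-1)$ graphs of mobility $2K-3$. Accept-all sampling overestimates the mean mobility by the factor $\bra n^2\ket/\bra n\ket^2\to5/4$, which is the discrepancy observed in \cite{RC}. Nevertheless
\[
\beta=\frac{1}{2K-2}-\frac{1}{K(K-1)+1}\to0.
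\]
The discrepancy comes from a single graph, which is rare under both measures. The same happens for split flow networks on $\Omega_1$, where the mobilities are $K^2$ and $2K-1$. This is why Theorem 1 cannot be proved by bounding $\Var n$ alone, and why the Z sites were treated separately.
\end{enumerate}

\section{Conclusion}

\noindent
For directed networks with self-interactions, and for all bipartite networks, accept-all edge swapping is asymptotically unbiased whenever the number of nodes that can be rewired grows. No assumption on the degrees is needed, and the worst-case rate $\bra n\ket^{-1/4}$ is exact up to a constant. The proof takes the spectral gap of \cite{FQW} as its input. The further ingredients are the overlap bound (\ref{eq:overlap}), the bound (\ref{eq:key}) on the differences between rows, and the cancellation (\ref{eq:R}) for nodes of equal degree.

Our bounds are additive errors in probabilities, and we have not evaluated the constants. The criterion of \cite{RC}, where it applies, controls the ratio of the probabilities of any two graphs. The third example shows that this stronger property fails in general. Exact corrections therefore remain appropriate for small networks, for very small $p$-values, and for averages dominated by rare graphs.

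Without self-interactions our result is incomplete. Theorem 2 says nothing when $\bra n\ket$ is at most of order $\min\{N_{\rm in}N_{\rm out},M^{3/2}\}$, and we do not claim that its rates are optimal. We expect (\ref{eq:main1}) to hold on $\Omega_0$ as well, and for undirected graphs, but we have proved neither statement.

\appendix

\section{Fluctuations of the number of moves within large classes}
\label{app:R}

\noindent
Both sums in (\ref{eq:R}) are pattern counts. By (\ref{eq:overlap}) it suffices to show, for each of them, that the expected number of pairs of occurrences sharing a cell is $\lesssim\nu^3$. Complementation, with the order of the rows reversed, preserves both counts. In each case we may therefore choose the value of the shared cell.

\subsection{Inversions between rows $a\not\sim b$}

\noindent
There are at most $S$ identical pairs. Consider two distinct inversions sharing the cell $(a,i)$, with $c_{ai}=0$, and let their other rows be $b<d$. If $r_b=r_a$, the class of $a$ is small, because $a\not\sim b$. There are at most $4\nu S$ such pairs.

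Otherwise $r_a>r_b$, so $P_{ab}\geq1$. Summing over the square swaps on rows $a,b$ that involve column $i$, we get
\[
\bra\bar c_{ai}c_{bi}c_{di}\ket\leq\bra\bar c_{ai}c_{bi}c_{di}P_{ab}\ket
=\bra c_{ai}\bar c_{bi}c_{di}P_{ba}\ket.
\]
When $c_{ai}\bar c_{bi}=1$, deleting column $i$ leaves row sums $r_a-1\geq r_b$, so $P_{ba}=Q_{ab}^{\{i\}}$. The sum over $a,b,d,i$ is thus at most
\[
\sum_{bi}\bra G_{b\{i\}}U_b^{\{i\}}\ket,\qquad
G_{b\{i\}}=\bar c_{bi}\sum_{d>b}c_{di}.
\]
These weights add up to $S\leq n$, so they are admissible, and (\ref{eq:weighted}) gives the required bound.

\subsection{The terms $Q_{ab}(Q_{ab}-1)$ for rows $a\sim b$}

\noindent
This sum is at most $n$. It counts the $2\times2$ submatrices on rows $a\sim b$ in which one row is $(1,1)$ and the other is $(0,0)$.

Let the shared cell be $(b,i)$, with $c_{bi}=1$. Let the first occurrence have rows $a,b$ and columns $J=\{i,j\}$. The second is specified by a row $d\sim b$ with $c_{di}=0$, and by one of $P_{bd}-1$ further columns. Since $r_b=r_d$ and row $b$ is $(1,1)$ on $J$, we have $P_{bd}^J\leq P_{db}^J$. Therefore
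\[
P_{bd}-1=Q_{bd}^J+\bar c_{dj}.
\]
\begin{itemize}
\item The term $Q_{bd}^J$ contributes at most $\sum_{bJ}\bra G_{bJ}U_b^J\ket$, where $G_{bJ}$ counts the choices of $a$ and of $i\in J$. These weights are admissible, so (\ref{eq:weighted}) applies.
\item The term $\bar c_{dj}$ with $d=a$ contributes at most $2\nu^2$.
\item For the term $\bar c_{dj}$ with $d\neq a$, condition on all rows except $b$ and $d$. The $2Q_{bd}$ columns in which these rows differ are divided uniformly into two equal halves. It is thus no more likely that $i$ and $j$ both go to $b$ than that $i$ goes to $b$ and $j$ goes to $d$. The contribution is at most
\[
\sum_{a\sim b\sim d}\ \sum_{i\neq j}
\bra\bar c_{ai}c_{bi}\bar c_{di}\,\bar c_{aj}c_{dj}\ket.
\]
Rows $a$ and $d$ have equal sums and both vanish in column $i$, so the sum of $\bar c_{aj}c_{dj}$ over $j$ equals $Q_{ad}^{\{i\}}$. We arrive at the bound
\[
\sum_{ai}\bra G_{a\{i\}}U_a^{\{i\}}\ket,\qquad
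G_{a\{i\}}=\bar c_{ai}\sum_{b\sim a}c_{bi}.
\]
These weights add up to at most $2S$, so they are admissible too.
\end{itemize}
All three contributions are $\lesssim\nu^3$, as required.

\end{document}
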